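\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[square]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cU}{\mathcal U}
\newcommand{\cE}{\mathcal E}
\newcommand{\ee}{\mathbf e}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Multi-View Pretraining Removes a Low-Degree Barrier\\ in Nonparametric Knowledge Graph Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

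\begin{abstract}
Risk bounds for pretrained knowledge graph models take empirical risk minimization for granted, so they cannot show whether an efficient learner needs pretraining.
We study this question in a fixed-dimensional model with periodic domains.
Each of several independent views of an entity is an unknown smooth mixture of a latent factor and private variables.
Relation scores are smooth in the factors, and labeled triples involve independent entities.
A view is \emph{paired} if unlabeled entities also carry a second, possibly very noisy, measurement of its factor.
When all views are paired, pretraining followed by linear regression attains, in polynomial time, the label complexity of an oracle that sees the factors.
Our main result is a lower bound for low-degree polynomial estimators and statistical query algorithms.
Each unpaired view adds an explicit amount to its exponent, however much unlabeled data is available.
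For Lipschitz scores and sufficiently smooth views, a new polynomial-time algorithm matches the low-degree exponent.
In suitable dimensions, pairing has no effect on the minimax exponent, while without pairing the low-degree exponent exceeds it by an arbitrarily large factor.
\end{abstract}

\section{Introduction}
A knowledge graph (KG) records which relations hold between which entities.
Verified triples are expensive, whereas descriptions and measurements of the entities are plentiful.
A common response is to learn entity coordinates from several unlabeled views, freeze them, and fit relation-specific heads to the labeled triples.

\citet{zhang2026} recently proved an end-to-end guarantee for this pipeline.
Suppose that there are $n$ labeled triples and $K$ relations, and that the scores are $\beta$-smooth in $d$ latent coordinates per entity.
Up to logarithms, their risk bound is $(K/n)^{\beta/(\beta+d)}$ plus a pretraining error and an optimization error.
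They assume that the kernel matrices of the views share a leading eigenspace aligned with the latent coordinates.
The question that motivates their work is what multi-view unlabeled data provably buys.

An upper bound for the pipeline cannot settle that question, because one could also train an encoder and the heads jointly on the labels.
Compositional models can be learned at fast minimax rates \citep{horowitz2007,schmidt2020}, and in a range of dimensions joint training needs no more labels, up to a logarithm, than an oracle that knows the coordinates.
In that range pretraining has no effect on the statistical rate.
Joint training is a nonconvex problem, however, and the minimax theory does not account for solving it.

We quantify the computational value of pretraining.
In our model, view $s$ has dimension $p_s$ and is an unknown $\alpha$-smooth mixture of private variables and a latent factor of dimension $d_s$, with $d=\sum_s d_s$.
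The views are independent and periodic, and every labeled triple involves new entities.
Some views are paired with a noisy second measurement of their factor, which is observed only on unlabeled entities.
Let $\cU$ be the set of unpaired views, and put
\begin{equation}
\label{eq:kappa}
p_\cU:=\max_{s\in\cU}p_s,
\qquad
\kappa:=\sum_{s\in\cU}\kappa_s,
\qquad
\kappa_s:=\min\Big\{p_s-d_s,\ \frac{2p_s-d_s}{\alpha}\Big\},
\end{equation}
with $p_\cU=\kappa=0$ if $\cU$ is empty.
Table~\ref{tab:main} summarizes the results.
With unlimited computation, only the largest unpaired view matters.
For low-degree estimators, the costs of all unpaired views add up in the exponent, and pairing a view deletes its term.

\begin{table}[ht]
\centering
\caption{Labeled triples needed for risk $\delta^2$, up to factors $\delta^{\pm o(1)}$. The number of relations is at most polynomial in $1/\delta$, and the upper bounds use polynomially many unlabeled entities.}
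\label{tab:main}
\small
\begin{tabular}{lll}
\toprule
Learner & Label complexity & Status\\
\midrule
Unlimited computation & $K\delta^{-2-2d/\beta}+\delta^{-2-p_\cU/\alpha}$ & upper and lower bound\\
Polynomial time, all views paired & $K\delta^{-2-2d/\beta}$ & upper and lower bound\\
Low-degree polynomials & $K\delta^{-2-2d/\beta}+\sqrt K\,\delta^{-2-(d+\kappa)/\beta}$ & lower bound\\
Polynomial time, $\beta=1$ & $K\delta^{-2-2d}+\sqrt K\,\delta^{-2-d-\kappa}$ & upper bound under \eqref{eq:smooth}\\
\bottomrule
\end{tabular}
\end{table}

A gap already appears with one relation and one view.
Take $d=1$, $p_1=6$, $\alpha=3$, and a Lipschitz score.
The minimax risk is $n^{-1/2+o(1)}$, whether or not the view is paired.
Without pairing, low-degree estimators cannot improve on $n^{-3/10+o(1)}$, and our algorithm attains this rate.
With pairing, $n^{-1/2}$ is attained in polynomial time.

We make three contributions.
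(i) We prove a low-degree and statistical query lower bound for smooth KG models of fixed dimension (Theorem~\ref{thm:lower}).
(ii) We match its exponent in polynomial time for Lipschitz scores and sufficiently smooth views, for every pattern of paired and unpaired views (Theorem~\ref{thm:upper}).
(iii) Together with two simpler benchmarks (Theorem~\ref{thm:pretrain} and Proposition~\ref{prop:stat}), the lower bound shows, for every $\beta$, that pretraining can have an arbitrarily large effect on the low-degree exponent while leaving the minimax exponent unchanged.
The lower bounds use no conjecture, but they concern these two classes of algorithms and not all polynomial-time algorithms.

\section{Related Work}
\textbf{Theory of neural KG learning.}
\citet{liu2024} prove oracle inequalities for approximate empirical risk minimizers with fixed or trainable embeddings.
\citet{zhang2026} combine these with a perturbation bound for weighted kernel PCA.
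We keep their smooth relation scores.
We replace their eigenspace and alignment conditions by a nonlinear model for the views, and we ask what happens when a factor is not measured twice.

\textbf{Multi-view pretraining.}
Nonlinear mixtures of shared and private variables are studied by \citet{vonkugelgen2021} and \citet{lyu2022}; see \citet{gui2025} for related results on contrastive learning.
\citet{lee2021}, \citet{tosh2021}, and \citet{ge2024} establish statistical benefits of unlabeled data.
Our pretraining step predicts one view from another.
It is the method analyzed by \citet{lee2021}, and we claim no novelty for it.

\textbf{Computational separations.}
\citet{lu2024} and \citet{karchmer2024} construct problems in which an extra modality makes learning tractable, using worst-case and cryptographic hardness, respectively.
\citet{damian2024} prove gaps for single-index models of growing dimension.
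\citet{luo2024} prove low-degree bounds for graphon estimation, where each node has an unrestricted unknown position.
In our model all dimensions are fixed, and the latent position is a smooth function of observed features.
We are not aware of earlier matching computational bounds for such a model.

\textbf{Techniques.}
For low-degree estimation, see \citet{schramm2022} and the survey of \citet{wein2025}.
Statistical queries are due to \citet{kearns1998}.
Controlling both classes through moments of the inner product of two independent signals is standard \citep{kunisky2019,brennan2021}.
The new part of our lower bound is a multiscale random encoder for which these moments are as small as our algorithm allows.
That algorithm pools patches that look alike, an idea from nonlocal image denoising \citep{buades2005}.

\section{The Framework}
\label{sec:setup}
We work on tori $\T^p=\R^p/\Z^p$, with the sup-norm distance, to avoid boundary effects.
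Derivatives of torus-valued maps are those of their local lifts.
Fix integers $S,m\ge1$, $\alpha\ge2$, $1\le\beta\le\alpha$, and $p_s>d_s\ge1$ for $s\in[S]$.
Fix also a number $R$ that is large enough in terms of these integers.
Constants $c,C>0$ depend only on these quantities unless stated otherwise, and may change from line to line.

\subsection{Views and unlabeled entities}
An entity has latent factors $z=(z_1,\ldots,z_S)\in\T^d$, where $z_s\in\T^{d_s}$, and observed views $u=(u_1,\ldots,u_S)$.

\begin{assumption}[Nonlinear views]
\label{ass:views}
The views are independent, and $u_s\in\T^{p_s}$ has a density with values in $[1/R,R]$.
Moreover,
\[
u_s=\phi_s(z_s,\xi_s),\qquad \xi_s\in\T^{p_s-d_s},
\]
where $\phi_s$ is an unknown diffeomorphism of $\T^{p_s}$.
The partial derivatives of $\phi_s$ and $\phi_s^{-1}$ of orders $1,\ldots,\alpha$ are bounded by $R$.
\end{assumption}

The private variable $\xi_s$ may depend on $z_s$.
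It plays the role of the view-specific residual of \citet{zhang2026}, but it need not be small.
We write $\psi_s$ for the first $d_s$ coordinates of $\phi_s^{-1}$.
Thus $z_s=\psi_s(u_s)$, and $\psi_s$ is the ideal encoder of view $s$.

Let $\cA\subseteq[S]$ be the known set of paired views, and let $\cU=[S]\setminus\cA$.

\begin{assumption}[Paired views]
\label{ass:paired}
For $s\in\cA$, the entity also has a measurement $v_s\in[-R,R]^m$ with
\[
\E[v_s\mid u_s]=b_s(z_s).
\]
The unknown map $b_s$ has partial derivatives up to order $\alpha$ bounded by $R$, and $\|b_s(z)-b_s(z')\|_2\ge \operatorname{dist}(z,z')/R$.
\end{assumption}

The displayed identity holds, with $b_s(z_s)=\E[v_s\mid z_s]$, whenever $v_s$ and $u_s$ are conditionally independent given $z_s$.
The noise in $v_s$ may be of constant size, so $v_s$ alone need not locate the entity accurately.
The unlabeled data are $N$ independent copies of $(u,(v_s)_{s\in\cA})$.

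\subsection{Labeled triples and learners}
An input is $X=(u^h,r,u^t)$, where the head and the tail are independent entities and $r$ is independent of them and uniform on $[K]$.
Let $P$ be the law of $X$.

\begin{assumption}[Smooth scores]
\label{ass:scores}
The labeled data are $n$ independent copies of $(X,Y)$, independent of the unlabeled data, with $Y\in[-1,1]$ and
\[
\E[Y\mid X]=f^\star(X):=g_r(z^h,z^t).
\]
Each unknown $g_r:\T^{2d}\to[-1,1]$ has partial derivatives up to order $\beta$ bounded by $R$.
\end{assumption}

Independent entities describe the label-scarce limit: when $n$ triples are drawn uniformly from a population much larger than $n^2$, no entity is likely to repeat.
The \emph{risk} of an estimator $\widehat f$ is $\E\|\widehat f-f^\star\|_P^2$.
Its \emph{worst-case risk} is the supremum over all distributions satisfying Assumptions~\ref{ass:views}--\ref{ass:scores}.

\textbf{Restricted learners.}
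An estimator has \emph{degree at most $D$} if $\widehat f(X)$ is a polynomial of degree at most $D$ in $Y_1,\ldots,Y_n$.
Its coefficients may be arbitrary measurable functions of the test input, the training inputs, the unlabeled data, and independent randomness.
Any label-free pretraining followed by kernel ridge regression, with label-free tuning, has degree one.

A \emph{statistical query (SQ) algorithm with sample parameter $n$} adaptively submits functions $q(X,Y)\in[-1,1]$.
It receives $\E q(X,Y)$ up to an adversarial error of size at most $n^{-1/2}$, and it may use the unlabeled data freely.
Its worst-case risk includes a supremum over these errors.
This class contains gradient training of any network with coordinatewise clipped gradients whose expectations are known to that precision.

\begin{algorithm}[t]
\caption{Cross-view pretraining with linear heads (all views paired)}
\label{alg:pretrain}
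\begin{algorithmic}[1]
\REQUIRE Unlabeled entities, labeled triples, and accuracy $\delta$.
\FOR{$s=1,\ldots,S$}
\STATE Regress $v_s$ on $u_s$, with one polynomial of degree $\alpha-1$ per grid cube of side about $c\delta^{1/\alpha}$.
\STATE Clip the fitted function to $[-R,R]^m$ and call it $F_s$.
\ENDFOR
\STATE Freeze the entity coordinates $F(u)=(F_1(u_1),\ldots,F_S(u_S))$.
\STATE Let $\mathcal L$ consist of the functions that, for each $r$, are polynomials of degree $\beta-1$ in $(F(u^h),F(u^t))$ on each grid cube of side $\delta^{1/\beta}$.
\STATE \textbf{return} the linear regression predictor of \citet{forster2002} over $\mathcal L$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}
\label{sec:theory}
We first give the benchmarks, then the lower bound, and then the matching algorithm.
Throughout, Assumptions~\ref{ass:views}--\ref{ass:scores} hold, $\delta$ is sufficiently small, and $K\le\delta^{-R}$.
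Polynomial time means polynomial in $n$, $N$, and $1/\delta$, with an exponent that may depend on the fixed parameters.
All proofs are in Appendix~\ref{app:proofs}.

\subsection{Pretraining and the statistical benchmark}

\begin{theorem}[Pretraining with paired views]
\label{thm:pretrain}
Suppose that $\cU$ is empty,
\[
N\ge C\delta^{-2-\max_s p_s/\alpha}\log(1/\delta),
\qquad\text{and}\qquad
n\ge CK\delta^{-2-2d/\beta}.
\]
Then Algorithm~\ref{alg:pretrain}, run with accuracy $c\delta$, has worst-case risk at most $\delta^2$.
It has degree one and runs in polynomial time.
\end{theorem}

\begin{proposition}[Unlimited computation]
\label{prop:stat}
Let $n_{\rm stat}:=K\delta^{-2-2d/\beta}+\delta^{-2-p_\cU/\alpha}$.
If $n\le c\,n_{\rm stat}$, every estimator has worst-case risk greater than $\delta^2$, for every $N$.
If $n\ge Cn_{\rm stat}\log(1/\delta)$ and $N\ge\delta^{-C}$, some estimator has worst-case risk at most $\delta^2$.
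When no view is paired, that estimator uses no unlabeled data.
\end{proposition}

The first term of $n_{\rm stat}$ is necessary even when the factors are observed.
It dominates whenever $\max_s p_s\le 2d\alpha/\beta$.
In that range, pairing changes the minimax label complexity by at most a logarithm.

\subsection{The cost of unpaired views}

\begin{theorem}[Computational lower bound]
\label{thm:lower}
For every $\eta>0$ there are $c_\eta,\delta_\eta>0$ such that the following holds for $\delta<\delta_\eta$, $D=\lfloor\delta^{-c_\eta}\rfloor$, and every $N$.
Suppose that
\begin{equation}
\label{eq:lower}
n\le\sqrt K\,\delta^{-2-(d+\kappa)/\beta+\eta},
\end{equation}
with $\kappa$ as in \eqref{eq:kappa}.
Then every estimator of degree at most $D$ has worst-case risk greater than $\delta^2$.
So does every SQ algorithm with sample parameter $n$ that makes at most $2^D$ queries.
Both statements hold already for uniformly distributed views and labels in $\{-1,1\}$.
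\end{theorem}

\textbf{Size of the gap.}
Fix $\beta$ and $\alpha\ge\max\{3,\beta\}$.
Take $K=1$, $d_s=1$, and $p_s=p=\lfloor 2S\alpha/\beta\rfloor$.
The minimax exponent of $1/\delta$ is $2+2S/\beta$ for every choice of $\cA$.
If all views are paired, a degree-one estimator attains it.
If none is paired, estimators of polylogarithmic degree need the exponent
\[
2+\frac S\beta+\frac{S(2p-1)}{\alpha\beta}=\frac{4S^2}{\beta^2}+O(S).
\]
The ratio of the two exponents is unbounded in $S$.

\textbf{Idea of the proof.}
The scores are random waves of amplitude about $\delta$ and wavelength $\tau\approx\delta^{1/\beta}$.
The encoders are random too, and we bound the inner product of two independent targets.
An $\alpha$-smooth encoder can shift the phase of a wave independently on patches of side $\tau^{1/\alpha}$.
Randomness at that scale alone gives square-root cancellation among the patches, which is too weak for \eqref{eq:lower}.
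We therefore add randomness at a sequence of coarser scales.
It tilts the level sets of the encoder, so that the integral over almost every patch cancels by itself.
Lemma~\ref{lem:cancel} shows that this cancellation persists in moments of high order.

\subsection{A matching algorithm for Lipschitz scores}

\begin{theorem}[Polynomial-time upper bound]
\label{thm:upper}
Let $\beta=1$ and $\bar\kappa:=\sum_{s\in\cU}(2p_s-d_s)/\alpha$.
If $N\ge\delta^{-C}$ and
\begin{equation}
\label{eq:upper}
n\ge C\log(1/\delta)\Big(
\underbrace{K\delta^{-2-2d}}_{\text{fitting the heads}}
+\underbrace{\sqrt K\,\delta^{-2-d-\bar\kappa}}_{\text{finding the unpaired factors}}\Big),
\end{equation}
then a polynomial-time estimator has worst-case risk at most $\delta^2$.
\end{theorem}

We have $\bar\kappa=\kappa$ exactly when
\begin{equation}
\label{eq:smooth}
\alpha\ge 2+\frac{d_s}{p_s-d_s}\qquad\text{for all }s\in\cU.
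\end{equation}
For example, this holds if $\alpha\ge3$ and $p_s\ge2d_s$.
Under \eqref{eq:smooth}, Proposition~\ref{prop:stat} and Theorem~\ref{thm:lower} show that low-degree estimators cannot improve either exponent in \eqref{eq:upper}.

\textbf{The algorithm.}
On a patch of side about $\delta^{1/\alpha}$, the unpaired encoders are within $\delta$ of polynomials, and there are only polynomially many candidates.
The algorithm tests whether the scores on two patches agree after candidate changes of coordinates.
The cost of this test grows with the square root of the number of unknown values, which explains the factor $\sqrt K$.
A greedy set cover then selects a few reference patches, and the labels of all patches matched to the same reference are pooled.

\section{Discussion}
\textbf{What pretraining contributes.}
The minimax estimator benefits from the fact that each encoder acts on a single view of a single entity.
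The algorithm of Theorem~\ref{thm:upper} ignores this structure and treats the unpaired encoders of the head and tail as one smooth map.
For Lipschitz scores and under \eqref{eq:smooth}, our bounds show that low-degree estimators cannot use the structure to improve the exponent.
A second measurement makes it usable, since each encoder can then be learned in a separate regression.

\textbf{Which unlabeled data help.}
In our hard instances, the law of the views does not depend on the unknown encoders.
No choice of kernels, view weights, or unlabeled sample size can reveal them.
By contrast, a second measurement with constant noise removes the barrier.
In the range $\max_s p_s\le2d\alpha/\beta$, it suffices to collect it on about as many entities as there are labeled triples.

\textbf{Limitations and future directions.}
Low-degree and SQ bounds are evidence for computational hardness, and do not prove it for all efficient algorithms.
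We have not shown that the algorithm of Theorem~\ref{thm:upper} belongs to either class, and its running time is impractical.
We do not determine the efficient exponent when $\beta>1$ or when \eqref{eq:smooth} fails.
Our model has periodic domains, independent factors, and noiseless primary views.
It also excludes repeated entities, through which a densely labeled graph might itself serve as a second measurement.

\appendix
\section{Proofs}
\label{app:proofs}
We use three published results.

\begin{enumerate}
\item[(T1)] \emph{Linear regression} \citep{forster2002}.
Suppose that $|Y|\le1$ and that finitely many given features span a space $\mathcal L$ of dimension $k$ in $L^2(P)$.
The Forster--Warmuth predictor is linear in the labels, is computable in polynomial time, and has risk at most $\inf_{f\in\mathcal L}\|f-f^\star\|_P^2+2k/n$.

\item[(T2)] \emph{Hypercontractivity} \citep[Theorem 9.21]{odonnell2014}.
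A polynomial $G$ of degree at most $j$ in independent uniform signs satisfies $\|G\|_{L^q}\le(q-1)^{j/2}\|G\|_{L^2}$ for $q\ge2$.

\item[(T3)] \emph{Rosenthal's inequality in Hilbert space} \citep[Theorem 4.1]{pinelis1994}.
Let $W$ be the norm of a fixed vector plus a sum of independent random vectors, each of norm at most $b$.
Then $\|W\|_{L^q}\le Cq(\|W\|_{L^2}+b)$ for $q\ge2$, with $C$ absolute.
This form follows by centering the summands.
\end{enumerate}

For upper bounds it suffices to obtain risk $C\delta^2$ and then rescale $\delta$.
We may also assume that $1/\delta$ is an integer.

\subsection{Proofs of Theorem~\ref{thm:pretrain} and Proposition~\ref{prop:stat} (benchmarks)}

\begin{lemma}[Pretrained coordinates]
\label{lem:coordinates}
Fix $a>0$ and $s\in\cA$.
If $N\ge C_a\delta^{-2-p_s/\alpha}\log(1/\delta)$, then with probability at least $1-\delta^a$ the function $F_s$ of Algorithm~\ref{alg:pretrain} has the following properties, for all $\delta\le\tau\le c$.
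Its range meets at most $C\tau^{-d_s}$ grid cubes of side $\tau$.
On each such cube there is a map $B$, with derivatives up to order $\alpha$ bounded by $C$, such that $\operatorname{dist}(B(F_s(u_s)),z_s)\le C\delta$ whenever $F_s(u_s)$ lies in the cube.
\end{lemma}

\begin{proof}
The regression function $b_s\circ\psi_s$ has bounded derivatives up to order $\alpha$.
On each regression cube, it is therefore within a small multiple of $\delta$ of a polynomial of degree $\alpha-1$.
With the required probability, every cube contains at least a large multiple of $\delta^{-2}\log(1/\delta)$ observations.
By the density bounds and Hoeffding's inequality, the empirical Gram matrices of the rescaled monomials have bounded inverses, and the empirical correlations of these monomials with the noise are at most a small multiple of $\delta$.
Hence $\sup\|F_s-b_s\circ\psi_s\|_2\le\delta$.

The count of cubes follows because $b_s$ is Lipschitz.
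For a point $z_0$, let $L$ be the pseudoinverse of the Jacobian of $b_s$ at $z_0$; its norm is bounded by Assumption~\ref{ass:paired}.
By the inverse function theorem, $B(y)=(Lb_s)^{-1}(Ly)$ is defined on a ball of constant radius around $b_s(z_0)$ and has bounded derivatives up to order $\alpha$.
After shrinking the ball by a constant factor, the lower Lipschitz bound gives $B(b_s(z))=z$ whenever $b_s(z)$ is in the ball.
Choose $b_s(z_0)$ within $\delta$ of the given cube.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pretrain}]
Apply Lemma~\ref{lem:coordinates} to every view with $\tau=\delta^{1/\beta}$.
On the resulting event, $\mathcal L$ has dimension at most $CK\tau^{-2d}$ in $L^2(P)$.
On each cube, $f^\star$ is within $C\delta$ of the composition of $g_r$ with the maps $B$.
That composition is within $C\tau^\beta=C\delta$ of its Taylor polynomial.
By (T1), the conditional risk is at most $C(\delta^2+K\delta^{-2d/\beta}/n)$.
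Off the event, (T1) bounds the conditional risk by $\delta^{-C}$, and this contribution is negligible for large $a$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stat}]
For the upper bound, encode each paired view by $F_s$.
Encode each unpaired view by an element of a sup-norm $\delta$-net of the possible maps $\psi_s$.
Such a net has log-cardinality at most $C\delta^{-p_s/\alpha}$ \citep{kolmogorov1959}.
As heads, use clipped piecewise polynomials of degree $\beta-1$ on cubes of side about $\delta^{1/\beta}$, with coefficients in $\delta\Z\cap[-C,C]$.
As in the preceding proof, on the event of Lemma~\ref{lem:coordinates} this finite class contains a function uniformly within $C\delta$ of $f^\star$.
Its log-cardinality is at most $C\delta^2n_{\rm stat}\log(1/\delta)$.
By Bernstein's inequality and a union bound, least squares over the class has risk at most $C\delta^2(1+n_{\rm stat}\log(1/\delta)/n)$.

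For the lower bound, take uniform views and labels in $\{-1,1\}$.
Take $v_s=b_s(z_s)$ for fixed maps $b_s$, and take $\phi_s$ to be the identity unless specified otherwise.
We use two families.
In the first, each $g_r$ is a signed sum of disjoint smooth bumps of height $C_1\delta$ and width $C_2\delta^{1/\beta}$.
In the second, choose $s\in\cU$ with $p_s=p_\cU$, and let $g_r=\frac12\sin(2\pi z^h_{s,1})$.
Write $u_s=(x,\xi)$ and set $\phi_s^{-1}(u_s)=(x+\theta(u_s)e_1,\xi)$, where $e_1$ is the first coordinate vector.
Here $\theta$ is a signed sum of disjoint bumps of height $C_1\delta$ and width $C_2\delta^{1/\alpha}$ in $\{|x_1|\le1/8\}$.

Both families satisfy the assumptions when $C_2$ is large in terms of $C_1$, and in both the unlabeled data have a fixed law.
The number of signs is $M\asymp K\delta^{-2d/\beta}$ in the first and $M\asymp\delta^{-p_\cU/\alpha}$ in the second.
Flipping one sign changes $f^\star$ by squared distance at least $cC_1^2\delta^2/M$.
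It changes the law of the data by Kullback--Leibler divergence at most $CC_1^2n\delta^2/M$.
Assouad's lemma \citep[Section 2.7]{tsybakov2009} gives the claim when $C_1$ is large.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} (computational lower bound)}
The first lemma reduces the theorem to a moment bound.
The second constructs the random encoders.
We write $\ee(y)=\exp(2\pi\mathrm i y)$.

\begin{lemma}[From inner products to risk]
\label{lem:moments}
Fix the law $P$ of the inputs, and let $f$ be a random function with $|f|\le1$ and $\|f\|_P^2\ge\sigma^2$ almost surely.
Let $Y\in\{-1,1\}$ have conditional mean $f(X)$, and let the unlabeled data be independent of $f$.
Suppose that $D\ge2$, that $nD\gamma\le10^{-4}$, and that an independent copy $f'$ satisfies
\[
\E|\langle f,f'\rangle_P|^j\le\gamma^j,\qquad 1\le j\le2D.
\]
Then every estimator of degree at most $D$ has average risk at least $\sigma^2/2-4\gamma$.
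The same holds, for a suitable oracle, for every SQ algorithm with sample parameter $n$ and at most $2^D$ queries.
\end{lemma}

\begin{proof}
We may fix the unlabeled data and the internal randomness of the learner.

\emph{Low-degree estimators.}
Condition on the training inputs $X_1,\ldots,X_n$ and the test input $X_0$.
The prediction is then a polynomial $G(Y)$ of degree at most $D$.
Norms of functions of $Y$ refer to the uniform law on $\{-1,1\}^n$.
The density of the labels with respect to that law is
\[
L=\sum_{I\subseteq[n]}(\E_f f_I)\prod_{i\in I}Y_i,
\qquad f_I:=\prod_{i\in I}f(X_i).
\]
Its degree-$j$ part $L_j$ satisfies
\[
\E_X\|L_j\|_2^2=\binom nj\E\langle f,f'\rangle_P^j\le(n\gamma)^j,\qquad j\le 2D.
\]
Thus $Z:=\sum_{j=1}^{2D}D^{j/2}\|L_j\|_2$ has mean at most $2\sqrt{nD\gamma}\le0.02$.
The event $\mathcal G=\{Z\le1/(2e^2)\}$ has probability at least $1/2$ and is independent of $X_0$.

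By H\"older's inequality and (T2),
\[
|\langle L_j,G^2\rangle|
\le\|L_j\|_{D+1}\|G\|_{2+2/D}^2
\le e^2D^{j/2}\|L_j\|_2\|G\|_2^2.
\]
Since $G^2$ has degree at most $2D$, on $\mathcal G$ we obtain
\[
\E[G^2\mid X_0,\ldots,X_n]=\langle L,G^2\rangle\ge\tfrac12\|G\|_2^2.
\]
By Cauchy--Schwarz,
\[
\E[Gf(X_0)\mid X_0,\ldots,X_n]\le\|G\|_2\sqrt M,
\qquad
M:=\sum_{|I|\le D}\big(\E_f[f(X_0)f_I]\big)^2.
\]
Moreover, $\E M\le\sum_{j=0}^Dn^j\gamma^{j+1}\le2\gamma$.
On $\mathcal G$, the conditional risk is at least
\[
\E_ff(X_0)^2-2\|G\|_2\sqrt M+\tfrac12\|G\|_2^2\ge\E_ff(X_0)^2-2M.
\]
It is nonnegative off $\mathcal G$, so averaging proves the claim.

\emph{Statistical queries.}
For any fixed function $q_1$ of $X$,
\[
\E\langle q_1,f\rangle_P^{2D}
=\big\langle q_1^{\otimes2D},\E f^{\otimes2D}\big\rangle
\le\|q_1\|_P^{2D}\big(\E\langle f,f'\rangle_P^{2D}\big)^{1/2}
\le\|q_1\|_P^{2D}\gamma^D.
\]
Hence $|\langle q_1,f\rangle_P|\le2\sqrt\gamma\|q_1\|_P$ except with probability $4^{-D}$.
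Write a query as $q_0(X)+Yq_1(X)$, where $|q_1|\le1$.
Let the oracle answer $\E q_0$ whenever this answer is allowed.
These answers determine a fixed sequence of queries and a fixed output $\widehat f$.
Since $2\sqrt\gamma\le n^{-1/2}$, with probability at least $1-(2^D+1)4^{-D}\ge1/2$ all the answers are allowed and $|\langle\widehat f,f\rangle_P|\le2\sqrt\gamma\|\widehat f\|_P$.
On this event, $\|\widehat f-f\|_P^2\ge\sigma^2-4\gamma$.
\end{proof}

The next lemma concerns one view, so we suppress its index.

\begin{lemma}[Multiscale cancellation]
\label{lem:cancel}
Let $p>d\ge1$, $\kappa=\min\{p-d,(2p-d)/\alpha\}$, $\eta>0$, and $\tau\in(0,1)$.
There is a random smooth function $\theta:\T^p\to\R$, with all partial derivatives up to order $\alpha$ bounded by $1/2$, that has the following property.
Write $u=(x,\xi)\in\T^d\times\T^{p-d}$ and $\psi(u)=x+\theta(u)e_1$.
Let $\psi'$ be any fixed map of the same form, with the same derivative bounds.
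For $\omega\in\Z^d$ with $\omega_1\ge1/\tau$, define
\[
\cE(\omega):=\sum_{\nu\in\Z^d}\Big|\int_{\T^p}\ee\big(\omega\cdot\psi(u)-\nu\cdot\psi'(u)\big)\,du\Big|^2.
\]
Then $\|\cE(\omega)\|_{L^j}\le Cj^C\tau^{\kappa-\eta}$ for all $j\ge1$, where $C$ depends only on $(p,\alpha,\eta)$.
\end{lemma}

\begin{proof}
Put $k=p-d$.
Constants in this proof may depend on $(p,\alpha,\eta)$.

\emph{Step 1: construction.}
Let $J=\lceil2p/\eta\rceil$ and
\[
\rho_l:=\frac1{4\lceil\tau^{-l/(\alpha J)}\rceil},\qquad l=0,\ldots,J.
\]
Thus $\rho_0=1/4$, $\rho_J\asymp\tau^{1/\alpha}$, and $(\rho_l/\rho_{l+1})^{2p}\le C\tau^{-\eta}$.
Let $\chi_0:\R^p\to[0,1]$ be smooth, equal to one on $[-1,1]^p$, and supported in $(-2,2)^p$.
Put $\chi_i(y)=y_i\chi_0(y)$ for $i\in[p]$.
For $w\in(\Z/\rho_l^{-1}\Z)^p$, let $\chi_{l,i,w}(u)=\chi_i(u/\rho_l-w)$, viewed as a function on $\T^p$.
Define
\[
\theta:=c_0\sum_{l=0}^{J-1}\rho_l^\alpha\sum_{i=0}^p\sum_w a_{l,i,w}\,\chi_{l,i,w}.
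\]
The coefficients $a_{l,i,w}$ are independent, with a fixed infinitely differentiable density supported in $[-1,1]$.
At each level the supports have bounded overlap, so the derivative bounds hold for a small constant $c_0$.

The bumps of every level separate points:
\begin{equation}
\label{eq:separate}
\max_{i,w}|\chi_{l,i,w}(u)-\chi_{l,i,w}(u')|\ge\tfrac14\min\{1,\operatorname{dist}(u,u')/\rho_l\}.
\end{equation}
To see this, choose $w$ so that $y=u/\rho_l-w$ has $\|y\|_\infty\le1/2$.
Let $y'$ be the representative of $u'/\rho_l-w$ closest to the origin.
If $\|y'\|_\infty\le1$, use $\chi_1,\ldots,\chi_p$, which are the coordinate functions there.
If $\chi_0(y')\le3/4$, use $\chi_0$.
In the remaining case, some $i\ge1$ has $|\chi_i(y')|>3/4$, while $|\chi_i(y)|\le1/2$.

\emph{Step 2: averaging over level sets.}
The map $u\mapsto(\psi'(u),\xi)$ is a diffeomorphism of $\T^p$.
Let $\phi'(z,\xi)$ be its inverse, and let $\Delta(z,\xi)\in[2/3,2]$ be the Jacobian determinant of $\phi'$.
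Define the linear operator
\[
(\Pi F)(z):=\int_{\T^k}F(\phi'(z,\xi))\,\Delta(z,\xi)\,d\xi.
\]
The integrals in the definition of $\cE(\omega)$ are the Fourier coefficients of $\Pi\,\ee(\omega\cdot\psi)$.
By Parseval's identity,
\[
\cE(\omega)=\|\Pi\,\ee(\omega\cdot\psi)\|_{L^2(\T^d)}^2.
\]

\emph{Step 3: revealing the coefficients.}
Group the bumps according to $(l,i,w\bmod4)$.
There are $T=J(p+1)4^p$ groups, and the bumps within a group have disjoint supports.
Order the groups so that $l$ is nondecreasing.
Write $\theta=\theta_{\le t}+\theta_{>t}$, where $\theta_{\le t}$ is the contribution of the first $t$ groups, and set
\[
F_t:=\ee(\omega\cdot x+\omega_1\theta_{\le t}),
\qquad
\|F\|_{(t)}^2:=\E_{\theta_{>t}}\big\|\Pi\big(F\,\ee(\omega_1\theta_{>t})\big)\big\|_{L^2(\T^d)}^2.
\]
Each $\|\cdot\|_{(t)}$ is a deterministic Hilbert seminorm.
The variable $W_t:=\|F_t\|_{(t)}$ satisfies
\begin{equation}
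\label{eq:martingale}
W_t^2=\E[\cE(\omega)\mid\text{first $t$ groups}],
\qquad W_T^2=\cE(\omega).
\end{equation}
Suppose that group $t$ has level $l$ and shape $i$.
Since its bumps have disjoint supports,
\begin{equation}
\label{eq:sum}
F_t=F_{t-1}+\sum_{w\text{ in group }t}F_{t-1}\big\{\ee(\omega_1c_0\rho_l^\alpha a_{l,i,w}\chi_{l,i,w})-1\big\}.
\end{equation}
Given the earlier groups, the summands are independent.
Each has modulus at most $2$ and is supported in a cube of side $4\rho_l$.

\emph{Step 4: the size of one summand.}
Let $|F|\le2$ be supported in a set $Q$.
Put $u=\phi'(z,\xi)$, $u'=\phi'(z,\xi')$, and
\[
\Lambda_t(u,u'):=\big|\E\,\ee\big(\omega_1\theta_{>t}(u)-\omega_1\theta_{>t}(u')\big)\big|.
\]
Expanding the square gives
\begin{equation}
\label{eq:kernel}
\|F\|_{(t)}^2\le C\operatorname{vol}(Q)\,\sup_{z,\xi}\int_{\T^k}\mathbf 1\{u'\in Q\}\Lambda_t(u,u')\,d\xi'.
\end{equation}
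The function $\Lambda_t$ is a product of moduli of characteristic functions, one for each unrevealed coefficient.
The characteristic function of a coefficient decays faster than any power.
Suppose that all coefficients of some level $l'\le J-1$ are unrevealed.
We keep only the factor supplied by \eqref{eq:separate} and use $\operatorname{dist}(u,u')\ge\operatorname{dist}(\xi,\xi')$.
For every $A$, this gives
\[
\Lambda_t(u,u')\le C_A\Big(1+\frac{\rho_{l'}^\alpha}{\tau}\min\{1,\operatorname{dist}(\xi,\xi')/\rho_{l'}\}\Big)^{-A}.
\]
Take $A=Jk+1$.
Since $\tau/\rho_{l'}^\alpha\le C\tau^{1/J}$,
\begin{equation}
\label{eq:schur}
\int_{\T^k}\Lambda_t(u,u')\,d\xi'
\le C(\tau\rho_{l'}^{1-\alpha})^k+C\tau^{A/J}
\le C(\tau\rho_{l'}^{1-\alpha})^k.
\end{equation}
Taking $t=0$, $l'=0$, and $Q=\T^p$ shows that $W_0^2\le C\tau^k\le C\tau^\kappa$.

Now let $F$ be a summand in \eqref{eq:sum}.
If $l\le J-2$, then \eqref{eq:kernel} and \eqref{eq:schur} with $l'=l+1$ give
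\[
\|F\|_{(t)}^2\le C\rho_l^p(\tau\rho_{l+1}^{1-\alpha})^k.
\]
If $l=J-1$, then $\Lambda_t\le1$ and the restriction $u'\in Q$ give $\|F\|_{(t)}^2\le C\rho_l^{p+k}$.
Because $\tau\rho_J^{1-\alpha}\asymp\rho_J$, both cases yield
\[
\|F\|_{(t)}^2\le C\tau^{-\eta}\,\tau^k\rho_{l+1}^{\,p+k-\alpha k}.
\]
The function $\rho\mapsto\tau^k\rho^{p+k-\alpha k}$ is monotone.
Its values at $\rho=1$ and $\rho=\tau^{1/\alpha}$ are $\tau^{p-d}$ and $\tau^{(2p-d)/\alpha}$.
Every summand therefore has seminorm at most $b:=C\tau^{(\kappa-\eta)/2}$.

\emph{Step 5: iteration.}
Apply (T3) to \eqref{eq:sum}, conditionally on the first $t-1$ groups.
By \eqref{eq:martingale}, the conditional $L^2$ norm of $W_t$ is $W_{t-1}$.
Taking expectations gives
\[
\|W_t\|_{L^{2j}}\le Cj\big(\|W_{t-1}\|_{L^{2j}}+b\big).
\]
Since $W_0\le Cb$, we conclude that $\|W_T\|_{L^{2j}}\le(Cj)^Tb$.
The number $T$ does not depend on $\tau$, so squaring proves the lemma.
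\end{proof}

\paragraph{Completion of the proof.}
We may assume that $\eta<1$.
Constants may now depend on $\eta$.
Put
\[
\lambda:=\sqrt8\,(3/2)^S\delta,
\qquad
\tau:=\{\lambda\log(1/\delta)\}^{1/\beta}.
\]

\emph{Step 1: the views.}
Let the views be independent and uniform.
For $s\in\cA$, let $\phi_s$ be the identity and let $v_s=b_s(z_s)$ for a fixed admissible $b_s$.
For $s\in\cU$, draw $\psi_s$ independently from Lemma~\ref{lem:cancel}, with $\eta/(2S)$ in place of $\eta$, and put $\phi_s^{-1}(x,\xi)=(\psi_s(x,\xi),\xi)$.
The derivative bounds on $\phi_s$ and $\phi_s^{-1}$ depend only on $(p_s,\alpha)$, so Assumption~\ref{ass:views} holds.
Write $\psi=(\psi_1,\ldots,\psi_S)$.
Neither $P$ nor the law of the unlabeled data depends on $\psi$.

\emph{Step 2: the scores.}
Let $\Omega=\Z^d\cap[1/\tau,2/\tau)^d$, so that $|\Omega|\asymp\tau^{-d}$.
With independent uniform signs $B_{r,\omega,\omega'}$, define
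\[
g_r(z,z'):=\frac{\lambda}{|\Omega|}\sum_{\omega,\omega'\in\Omega}B_{r,\omega,\omega'}\cos2\pi(\omega\cdot z+\omega'\cdot z').
\]
By orthogonality, $\int g_r^2=\lambda^2/2$.
The density of $(z^h,z^t)$ is at least $(2/3)^{2S}$.
Hence $f(X):=g_r(\psi(u^h),\psi(u^t))$ always satisfies $\|f\|_P^2\ge4\delta^2$.

Apply Hoeffding's inequality to each derivative of each $g_r$ on a grid of mesh $\tau^C$, and take a union bound.
With probability at least $1/2$, all derivatives of order at most $\beta$, including order zero, are everywhere bounded by
\[
C\lambda\tau^{-\beta}\sqrt{\log(K/\tau)}\le1.
\]
Here we used $K\le\delta^{-R}$.
Our prior is the law of $f$ conditioned on this event.
With labels in $\{-1,1\}$, it is supported on instances satisfying Assumption~\ref{ass:scores}.

\emph{Step 3: moments of the inner product.}
First consider independent unconditioned draws $f,f'$, with parameters $(B,\psi)$ and $(B',\psi')$.
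Put $m(\omega,\nu)=\int\ee(\omega\cdot\psi-\nu\cdot\psi')\,du$.
Then
\[
\langle f,f'\rangle_P=\frac{\lambda^2}{K|\Omega|^2}\sum_{r=1}^KB_r^\top MB_r',
\]
where the matrix $M$ has rows and columns indexed by $\Omega^2$ and entries
\[
M_{(\omega,\omega'),(\nu,\nu')}
=\tfrac12\operatorname{Re}\big\{m(\omega,\nu)m(\omega',\nu')+m(\omega,-\nu)m(\omega',-\nu')\big\}.
\]
The integral $m$ factors over the views.
Therefore $\sum_{\nu\in\Z^d}|m(\omega,\nu)|^2=\prod_{s\in\cU}\cE_s(\omega_s)$, where $\omega_s$ is the block of $\omega$ for view $s$ and $\cE_s$ is as in Lemma~\ref{lem:cancel}.
Each paired view contributes a factor of one.
It follows that
\[
\|M\|_F\le\sum_{\omega\in\Omega}\ \prod_{s\in\cU}\cE_s(\omega_s).
\]
Given $\psi'$, the factors in each product are independent.
Lemma~\ref{lem:cancel} and Minkowski's inequality give
\[
\big\|\,\|M\|_F\big\|_{L^j}\le Cj^C|\Omega|\,\tau^{\kappa-\eta/2}.
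\]
Given $(\psi,\psi')$, the sum $\sum_rB_r^\top MB'_r$ is a polynomial of degree two in the signs, with $L^2$ norm $\sqrt K\|M\|_F$.
By (T2),
\[
\big\|\langle f,f'\rangle_P\big\|_{L^j}\le Cj^C\,\frac{\lambda^2\tau^{d+\kappa-\eta/2}}{\sqrt K}.
\]
Conditioning the two draws multiplies each absolute moment by at most four.
The moment hypothesis of Lemma~\ref{lem:moments} thus holds with
\[
\gamma=CD^C\lambda^2\tau^{d+\kappa-\eta/2}/\sqrt K.
\]

\emph{Step 4: conclusion.}
Under \eqref{eq:lower}, we have $nD\gamma\le CD^C\delta^{\eta/2}\log^C(1/\delta)$.
For sufficiently small $c_\eta$, both $nD\gamma$ and $\gamma/\delta^2$ tend to zero with $\delta$.
Lemma~\ref{lem:moments}, with $\sigma^2=4\delta^2$, gives average risk at least $2\delta^2-4\gamma>\delta^2$.
\qed

\subsection{Proof of Theorem~\ref{thm:upper} (polynomial-time upper bound)}
If $\cU$ is empty, apply Theorem~\ref{thm:pretrain}.
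Otherwise put
\[
\bar p:=2\sum_{s\in\cU}p_s,\qquad \bar d:=2\sum_{s\in\cU}d_s.
\]
Let $V\in\T^{\bar p}$ collect the unpaired views of the head and the tail, and let $\Psi(V)\in\T^{\bar d}$ collect their factors.
The density of $V$ is bounded above and below.
Together with the private variables, $\Psi$ forms a bi-Lipschitz diffeomorphism of $\T^{\bar p}$.

\paragraph{Step 1: absorbing the paired views.}
Compute $F_s$ for $s\in\cA$ from half of the unlabeled entities, and condition on the event of Lemma~\ref{lem:coordinates}.
Define the \emph{type} of an input to consist of its relation and of the grid cubes of side $\delta$ containing $F_s(u^h_s)$ and $F_s(u^t_s)$, for $s\in\cA$.
The type is independent of $V$ and takes at most
\[
K':=CK\delta^{-2d+\bar d}
\]
values.
If two inputs have the same type and their values of $\Psi$ are within $2\delta$, then their scores differ by at most $C\delta$.

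Discard the types of probability below $\delta^2/K'$, replacing $Y$ and $f^\star$ by zero on them.
This costs $O(\delta^2)$ in risk.
All sums below run over the retained types.

\paragraph{Step 2: charts, templates, and matches.}
Partition $\T^{\bar p}$ into cubic \emph{patches} of side $H\asymp\delta^{1/\alpha}$, and partition $\T^{\bar d}$ into cubic \emph{cells} of side $\delta$.
Put $q=(H/\delta)^{\bar d}$.
For a patch $A$, let $A^+$ be the concentric cube of side $C_1H$.

A \emph{chart} for $A$ is a polynomial map $\pi:A^+\to\R^{\bar d}$ of degree at most $\alpha-1$, read modulo one.
We expand it around the center of $A$ and require its coefficients to lie in $c\delta\Z\cap[-C_0,C_0]$.
Its \emph{anchor} is its value at the center.
There are at most $\delta^{-C}$ charts.

We choose the constants in the following order.
First take $C_0$ larger than the Taylor coefficients of $\Psi$.
Next take $C_2\ge1$ so that every chart maps $A$ to within $C_2H$ of its anchor.
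Then take $C_1$ so that, in the coordinates given by the factors and private variables, $A^+$ contains the ball of radius $4C_2H$ around the image of its center.
Finally take $H/\delta^{1/\alpha}$ and $c$ so small that rounding the Taylor polynomial of $\Psi$ gives a chart within $\delta/4$ of $\Psi$ on $A^+$.
We call this the \emph{true chart} of $A$.

A \emph{template} is a patch $A'$ with a chart $\pi'$ such that every cell $\Gamma$ within distance $2C_2H$ of the anchor satisfies
\[
\P\{\pi'(V)\in\Gamma\mid V\in A'^+\}\ge c_3/q.
\]
We call these $O(q)$ cells the cells of the template.
A \emph{match} for $A$ consists of a chart $\pi$ for $A$ and a template, such that the two anchors are within $C_2H$ and
\[
\P\{\pi(V)\in\Gamma\mid V\in A\}\le C_3/q\qquad\text{for all cells }\Gamma.
\]
In a match, $\pi$ maps $A$ into the cells of the template.

True charts satisfy both probability bounds, with a factor of two to spare, for suitable $c_3$ and $C_3$.
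Indeed, for a true chart the event $\pi(V)\in\Gamma$ lies between the events that $\Psi(V)$ belongs to the concentric cubes of sides $\delta/2$ and $3\delta/2$.
By the bi-Lipschitz change of coordinates, its intersection with $A$ has probability at most $C\delta^{\bar d}H^{\bar p-\bar d}$.
For cells within $2C_2H$ of the anchor, its intersection with $A^+$ has probability at least $c\delta^{\bar d}H^{\bar p-\bar d}$, by the choice of $C_1$.

Fix a match for $A$.
Let $j$ range over the $O(K'q)$ pairs of a type and a cell of the template.
For $V\in A$, let $j(X)$ be the pair formed by the type of $X$ and the cell of $\pi(V)$.
Define $j'(X)$ in the same way for $V\in A'^+$, using $\pi'$.
Put
\begin{align*}
\mu_j&=\P\{j(X)=j\mid V\in A\},& m_j&=\E[Y\mid V\in A,\ j(X)=j],\\
\mu'_j&=\P\{j'(X)=j\mid V\in A'^+\},& m'_j&=\E[Y\mid V\in A'^+,\ j'(X)=j],
\end{align*}
with $m_j=0$ if $\mu_j=0$.
The type is independent of $V$, so $\mu_j\le C\mu'_j$.
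The \emph{loss} of the match is
\begin{equation}
\label{eq:loss}
\ell:=\E\big[(f^\star(X)-m'_{j(X)})^2\mid V\in A\big]
=\E[f^\star(X)^2\mid V\in A]+T,
\end{equation}
where $T:=\sum_j\mu_j\{(m'_j)^2-2m_jm'_j\}$.
By Step~1, every match formed from two true charts has $\ell\le C_4\delta^2$.

The algorithm uses probabilities of polynomially many events that depend only on the inputs.
Every such probability that appears below in a denominator is at least $\delta^C$.
By Hoeffding's inequality, the remaining unlabeled entities estimate all of them within any prescribed power of $\delta$, except with probability $\delta^2$.
Using these estimates changes the statistics below by $o(\delta^2)$ and the probability thresholds above by factors $1+o(1)$.
We therefore treat the probabilities as known.

\paragraph{Step 3: comparing two matches.}
Take three independent labeled subsamples of size $n_0$, with empirical means $\P_1,\P_2,\P_3$.
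Define the unbiased estimates
\[
\widehat a_j:=\frac{\P_1[Y\mathbf 1\{V\in A,\ j(X)=j\}]}{\P(V\in A)},
\qquad
\widehat m_j^{(i)}:=\frac{\P_i[Y\mathbf 1\{V\in A'^+,\ j'(X)=j\}]}{\P(V\in A'^+)\,\mu'_j},\quad i=2,3,
\]
of $\mu_jm_j$ and $m'_j$, and let
\[
\widehat T:=\sum_j\Big\{\mu_j\widehat m_j^{(2)}\widehat m_j^{(3)}-\widehat a_j\big(\widehat m_j^{(2)}+\widehat m_j^{(3)}\big)\Big\}.
\]
Write $\varepsilon^{(1)}_j=\widehat a_j-\mu_jm_j$ and $\varepsilon_j^{(i)}=\widehat m_j^{(i)}-m_j'$ for $i=2,3$.
Put $n_1=n_0H^{\bar p}$, the order of the number of observations in a patch.
The three error vectors are independent and centered.
Each observation contributes to at most one coordinate, so
\begin{equation}
\label{eq:cov}
\operatorname{Cov}(\varepsilon^{(1)})\preceq\frac C{n_1}\operatorname{diag}(\mu_j),
\qquad
\operatorname{Cov}(\varepsilon^{(i)})\preceq\frac C{n_1}\operatorname{diag}(1/\mu'_j),\quad i=2,3.
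\end{equation}
Expanding $\widehat T$ gives
\begin{align*}
\widehat T-T
={}&\sum_j\mu_j(m'_j-m_j)\big(\varepsilon^{(2)}_j+\varepsilon^{(3)}_j\big)
-2\sum_jm'_j\varepsilon^{(1)}_j\\
&+\sum_j\mu_j\varepsilon^{(2)}_j\varepsilon^{(3)}_j
-\sum_j\varepsilon^{(1)}_j\big(\varepsilon^{(2)}_j+\varepsilon^{(3)}_j\big).
\end{align*}
Jensen's inequality gives $\sum_j\mu_j(m'_j-m_j)^2\le\ell$.
By \eqref{eq:cov} and $\mu_j\le C\mu'_j$, the first sum has variance at most $C\ell/n_1$.
For the same reasons, the last two sums have variance at most $CK'q/n_1^2$.

The second sum is the centered empirical mean of $Y\mathbf 1\{V\in A\}m'_{j(X)}/\P(V\in A)$.
Replacing $m'_{j(X)}$ by $f^\star(X)$ changes it by a term of variance at most $C\ell/n_1$.
After this replacement it no longer depends on the match, so it cancels when two matches for $A$ are compared on the same subsamples.
The first term on the right of \eqref{eq:loss} cancels as well.
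Hence, for two matches for $A$ with losses $\ell_1$ and $\ell_2$,
\[
\E\big\{\widehat T_1-\widehat T_2-(\ell_1-\ell_2)\big\}^2
\le C\Big(\frac{\ell_1+\ell_2}{n_1}+\frac{K'q}{n_1^2}\Big).
\]

Choose $n_0$ so that $n_1\ge C\delta^{-2}\sqrt{K'q}$, with $C$ large.
By Chebyshev's inequality, with probability at least $3/4$,
\begin{equation}
\label{eq:compare}
|\widehat T_1-\widehat T_2-(\ell_1-\ell_2)|\le\tfrac12(\ell_1+\ell_2)+\delta^2.
\end{equation}
Repeat the construction on $C\log(1/\delta)$ independent triples of subsamples, and take the median of each difference.
Except with probability $\delta^2$, the medians satisfy \eqref{eq:compare} for all patches and all pairs of matches.

\paragraph{Step 4: selecting templates.}
Accept a match if its median difference against every other match for the same patch is at most $(2C_4+1)\delta^2$.
By \eqref{eq:compare}, every match with $\ell\le C_4\delta^2$ is accepted.
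Each patch has such a match, obtained by using its own true chart twice.
Comparing against that match shows that every accepted match has $\ell\le(7C_4+4)\delta^2$.

Say that a template \emph{covers} a patch if it occurs in an accepted match for that patch.
Partition $\T^{\bar d}$ into cubes of side $H$.
From each cube that contains the anchor of a true chart, select one such chart as a template.
These at most $H^{-\bar d}$ templates cover all patches.
The greedy set cover algorithm therefore finds a cover by at most $CH^{-\bar d}\log(1/\delta)$ templates.
Assign to each patch an accepted match whose template belongs to this cover.

\paragraph{Step 5: pooling the labels.}
Classify each input by the template assigned to its patch and by the index $j(X)$.
The number of classes is at most
\[
CH^{-\bar d}K'q\log(1/\delta)\le CK\delta^{-2d}\log(1/\delta).
\]
The function $X\mapsto m'_{j(X)}$ is constant on each class.
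By Step~4, its squared distance from $f^\star$ is at most $C\delta^2$.
Apply (T1) to the class indicators, using $n/2$ fresh labeled triples, and clip the prediction to $[-1,1]$.
Including the exceptional events, the risk is at most
\[
C\delta^2+CK\delta^{-2d}\log(1/\delta)/n.
\]

Finally, Step~3 uses $Cn_0\log(1/\delta)$ labeled triples, where
\[
n_0\asymp\delta^{-2}H^{-\bar p}\sqrt{K'q}
\asymp\sqrt K\,\delta^{-2-d}H^{-(\bar p-\bar d/2)}
\asymp\sqrt K\,\delta^{-2-d-\bar\kappa}.
\]
Both requirements on $n$ follow from \eqref{eq:upper}.
There are at most $\delta^{-C}$ patches, charts, and matches, so every step runs in polynomial time.
\qed

\end{document}
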